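\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\mC}{\mathcal{C}}
\newcommand{\mI}{\mathcal{I}}
\newcommand{\mS}{\mathcal{S}}
\DeclareMathOperator{\kan}{kan}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\sign}{sign}

\begin{document}

\title{\bf The Cost of Efficient Integration in Distributed Inference for Spatial Extremes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Distributed methods for spatial extremes estimate a $p$-dimensional parameter in each of $K$ blocks of sites and then integrate the dependent estimates. We determine how efficient this integration can be when the standardized covariance matrix of the block scores is unknown and has condition number at most $\kappa$. Relative to optimal weighting, the block-diagonal weights of Hector and Reich have a worst-case inefficiency that we compute exactly and that grows like $\kappa^2/16$. Ignoring the dependence costs at most $(\kappa+1)^2/(4\kappa)$. In the Gaussian model for the block estimates, with $K\ge6$ even and the estimates announced for free, no protocol with $o(K^2p)$ further bits improves on this last constant as $Kp\to\infty$. For fixed $\kappa$ and small $\epsilon$, inefficiency $1+\epsilon$ requires order $K^2p/\epsilon$ bits, and order $K^2p^2/\epsilon$ bits if only two rounds are allowed. Both orders are attained given order $Kp/\epsilon$ replicates. The interactive lower bound persists, with all bits counted, for uncensored long-range Brown--Resnick data with unknown location parameters and an unknown between-block variogram. The upper bounds extend to censored pairwise likelihood, under standard conditions, as the number of replicates grows.
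\end{abstract}

\section{Introduction}

Although spatial partitioning makes max-stable models computable at many locations, it leaves a statistical problem behind. The blocks experience the same storms, so their estimates are dependent, and the best way to combine them depends on covariances that no single computing node can see. We ask how far the integration step of Hector and Reich (2022) can be improved, and at what cost. We obtain three answers: (i) the exact worst-case efficiency of their weights, (ii) matching upper and lower bounds on the communication needed to approach optimal weighting, with and without their restriction to two rounds, and (iii) a family of Brown--Resnick models in which the interactive lower bound persists.

Max-stable processes are usually fitted by pairwise likelihood (Padoan et al., 2010), often censored below a threshold (Huser and Davison, 2014). Hector and Reich (2022) maximize this likelihood within blocks and combine the results by the generalized method of moments (GMM; Hansen, 1982), building on Hector and Song (2020, 2021). Their first round of communication collects the block estimates. Their second collects the score of every block in every replicate, so that no model for the dependence between blocks is needed. To limit finite-sample bias, they retain only the diagonal blocks of the optimal weight matrix.

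The loss from using the wrong weights is classically bounded by the Kantorovich inequality (Bloomfield and Watson, 1975; Marshall and Olkin, 1990). The loss from estimating the weights with centralized data goes back at least to Rao (1967); see Guerre and Wang (2026) for many independent estimators. These results do not say which weights can be found when the data stay on separate nodes.

Communication bounds for data split by coordinates mostly concern the dependence itself. Hadar et al.\ (2019) found the minimax risk for one correlation and two interacting parties, and Girish et al.\ (2023) proved a related bound on Fourier growth. Woodruff and Zhang (2012) treated frequency moments with many parties. The closest work is Rahmani et al.\ (2025), who obtained nearly sharp rates for a covariance matrix, for many agents without interaction and for two agents with it. In our notation, their non-interactive scheme estimates the covariance to operator-norm error $\sqrt\epsilon$ with $K^2p^2/\epsilon$ bits, up to logarithms. Recent work covers sparse covariances (Tan and Han, 2026) and regression with distributed features (Auddy et al., 2026; arXiv:2612.12417). In our problem the covariance is a nuisance. An estimator need not learn it, or even the optimal weights, so lower bounds for covariance estimation do not apply.

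Our results rest on two observations. First, once the block estimates are public, the optimal estimator depends on the unknown covariance only through $p$ numbers. An interactive protocol can target these numbers and save a factor $p$ over the two-round design. Second, in the worst case even these numbers depend on weak correlations spread over all pairs of blocks, about which each bit says little. This produces the factor $K^2$.

Section \ref{s:setup} sets up the problem. Section \ref{s:cost} gives the efficiency and communication bounds and the protocols that attain them. Section \ref{s:msp} carries the results to max-stable data, and Section \ref{s:disc} discusses their scope. Conditions and proofs are in the appendices.

\section{Problem Set-up}\label{s:setup}

\subsection{The Max-Stable Process and its Block Estimators}

We observe $n$ independent replicates of a max-stable field at sites divided into $K$ blocks. Node $k$ holds the data of block $k$. Let $\psi_{ik}(\theta)\in\R^p$ be its censored pairwise score in replicate $i$, and let $\widehat\theta_k$ be the resulting block estimator. Write $\Omega$ for the covariance matrix of the stacked scores and $G_k=-\E\nabla_\theta\psi_{ik}(\theta)$ for the sensitivity. Define
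\[
C_{jk}=\Omega_{jj}^{-1/2}\Omega_{jk}\Omega_{kk}^{-1/2},\qquad D_k=\Omega_{kk}^{-1/2}G_k,
\]
and stack the $D_k$ into $D\in\R^{Kp\times p}$. Under condition (C1) in Appendix \ref{a:cond}, the stacked vector $\{\sqrt n D_k(\widehat\theta_k-\theta)\}_{k=1}^K$ converges in law to $N(0,C)$. Each node can estimate its own $D_k$. Only the off-diagonal blocks of $C$ involve more than one node.

\subsection{Model and Existing Approaches}

This limit leads to the Gaussian integration model
\begin{equation}\label{e:model}
X_1,\dots,X_n\ \text{independent }N(D\theta,C),\qquad \text{node $k$ observes }X_{1k},\dots,X_{nk}\in\R^p.
\end{equation}
The matrix $D$ is known and has rank $p$. Fix $\kappa>1$. The matrix $C$ is unknown and lies in the class $\mC_\kappa$ of positive definite matrices with $C_{kk}=I_p$ and condition number at most $\kappa$. Such matrices have spectrum in $[1/\kappa,\kappa]$.

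A weight matrix $W$ gives the estimator $\widehat\theta_W=(D^\top WD)^{-1}D^\top W\bar X$. The optimal choice $W=C^{-1}$ has covariance $H^{-1}/n$, where $H=D^\top C^{-1}D$. We measure the inefficiency of any estimator by
\[
R(\widehat\theta)=\frac np\,\E\|\widehat\theta-\theta\|_H^2,\qquad \|x\|_H^2=x^\top Hx,
\]
so that optimal weighting has $R=1$. The choice $W=I$ is inverse-variance weighting, which needs no second round. In these coordinates, the weights of Hector and Reich converge to
\[
W_{HR}=\operatorname{diag}\{(C^{-1})_{kk}\}_{k=1}^K .
\]
Thus $R(\widehat\theta_{W_{HR}})$ is the asymptotic inefficiency of their meta-estimator.

Throughout, $\kan(x)=(x+1)^2/(4x)$ is the Kantorovich constant, $|\cdot|$ is the Euclidean norm, $\|\cdot\|$ is the operator norm, and $\Phi$ and $\varphi$ are the standard normal distribution function and density. Unless stated otherwise, $c,c_0,c_1,c_2$ are positive constants that depend only on $\kappa$.

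\section{The Cost of Integration}\label{s:cost}

\subsection{Block-Diagonal Weights}

The matrix $(C^{-1})_{kk}$ is the inverse covariance of block $k$ given all the other blocks. It is large when block $k$ is well predicted by the others, which may only mean that the block is redundant. Theorem \ref{t:weights} quantifies the consequence.

\begin{theorem}\label{t:weights}
In model \eqref{e:model}, for all $K$, $p$, $D$ and $C\in\mC_\kappa$,
\[
R(\widehat\theta_I)\le\kan(\kappa),\qquad R(\widehat\theta_{W_{HR}})\le\kan\{(\kappa+1)^2/4\}.
\]
The second constant is sharp: for every $p$, with $D_k=I_p$, it is approached along a sequence of matrices in $\mC_\kappa$ as $K\to\infty$.
\end{theorem}

The first bound is the classical one. The second constant is larger for every $\kappa>1$. The two are about $3.0$ and $8.1$ at $\kappa=10$, and about $25.5$ and $638$ at $\kappa=100$. In the worst case, therefore, the block-diagonal weights do more harm than omitting the second round.

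\subsection{Communication Protocols}

We now allow any method of integration. In the first round each node announces its mean $\bar X_k$ exactly and at no cost. The nodes then write bits on a public board. They share a source of randomness $\omega$. The next speaker, and the decision to stop, are determined by $\bar X$, $\omega$ and the board. Each bit may also depend on the speaker's data. At most $B$ bits are written in any run, and the estimator is a function of $\bar X$, $\omega$ and the final transcript $\Pi$.

A protocol has \emph{two rounds} if, after the first, each node writes one message that depends only on its own data, $\bar X$ and $\omega$. This is the design of Hector and Reich, whose second round carries $nKp$ real-valued scores.

Take $D_k=I_p$, as for congruent blocks. Let $R_\infty$ be the infimum over all $B$-bit protocols of the supremum of $R$ over $\theta\in\R^p$ and $C\in\mC_\kappa$. Define $R_2$ in the same way for two-round protocols.

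\begin{theorem}\label{t:rate}
For all even $K\ge6$, all $p,n\ge1$ and all $B\ge0$, with $1/0=\infty$,
\begin{align*}
c_1\min\Big\{1,\frac{Kp}{n}+\frac{K^2p}{B}\Big\}&\le R_\infty-1\le c_2\min\Big\{1,\frac{Kp}{n}+\frac{K^2p}{B}\Big\},\\
c_1\min\Big\{1,\frac{Kp}{n}+\frac{K^2p^2}{B}\Big\}&\le R_2-1\le c_2\min\Big\{1,\frac{Kp}{n}+\frac{K^2p^2}{B}\Big\}.
\end{align*}
The upper bounds hold for every $K$ and $D$.
\end{theorem}

The term $Kp/n$ is the familiar price of estimated weights. The other term is the price of distributing the data, and it does not fall as $n$ grows. With interaction, the cost of inefficiency $1+\epsilon$ is linear in $p$. For large $p$ it is smaller than the number $Kp^2$ of entries in the optimal combination matrix $H^{-1}D^\top C^{-1}$.

Below these budgets, communication brings no improvement in the worst case, even in the constant.

\begin{theorem}\label{t:barrier}
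Fix $\kappa$ and let $Kp\to\infty$ with $K\ge6$ even. If $B=o(K^2p)$ or $n=o(Kp)$, then $R_\infty\to\kan(\kappa)$. If $B=o(K^2p^2)$, then $R_2\to\kan(\kappa)$.
\end{theorem}

The lower bounds in both theorems come from one explicit inequality. For $L\ge1$, put $q=(K/2-2)p$, $\beta_L=2\Phi(L)-1$ and
\[
\ell_L(x)=1+\beta_L^2\Big\{\frac1{\kan(\kappa)-1}+\frac4q+\frac{x}{q^2}\Big\}^{-1}.
\]
We prove in Appendix \ref{a:lower} that
\begin{equation}\label{e:explicit}
R_\infty\ge\ell_L\big(\min\{2nq,\ 34\kappa L^2pB\}\big),\qquad R_2\ge\ell_L\big(\min\{2nq,\ 3\kappa B\}\big).
\end{equation}

\subsection{Implementation: an Interactive Meta-Estimator}\label{ss:alg}

Reparametrize so that $D^\top D=I_p$, and put $\vartheta=\sqrt n\theta$, $r=\sqrt n\bar X$ and $P=I-DD^\top$. Let $x^*$ be the solution of $PCx^*=Pr$ in the range of $P$. Then $r-Cx^*=D\vartheta^*$ for some $\vartheta^*$, and $D^\top C^{-1}(r-D\vartheta^*)=D^\top x^*=0$. Hence
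\[
\vartheta^*=D^\top(r-Cx^*)
\]
is the optimally weighted estimator. It can be computed by Richardson iteration from noisy products of $C$ with public vectors.

The products are obtained from \emph{probes}: independent $N(0,C)$ vectors $g$, of which node $k$ sees the block $g_k$. In model \eqref{e:model}, the $n-1$ orthonormal (Helmert) contrasts of the replicates are probes, and they are independent of $r$. Real numbers are sent by dithered rounding (Schuchman, 1964). To send $z$ with step $\delta$, a node writes in signed unary the integer nearest to $z/\delta+u$, where $u$ is public and uniform on $(-1/2,1/2)$. This takes at most $|z|/\delta+3$ bits. Subtracting $u$ and multiplying by $\delta$ gives $z$ plus an independent uniform error on $(-\delta/2,\delta/2)$.

Given $\epsilon\in(0,1]$, put $\gamma=1-\kappa^{-2}$, let $T$ be the least integer with $\gamma^T\le\epsilon$, and let $N_t=\lceil c_0Kp\gamma^{-t}\rceil$ for a large constant $c_0$. Starting from $x_0=0$, repeat the following for $t=0,\dots,T$, each time with $N_t$ unused probes.
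\begin{enumerate}
\item For each probe, node $k$ writes the single bit $\sign(g_k^\top x_{t,k})$. All nodes compute $h=\sqrt{\pi/2}\sum_k|x_{t,k}|\sign(g_k^\top x_{t,k})$.
\item Node $k$ averages $g_kh$ over the probes and sends the $p$ coordinates with step $|x_t|/\sqrt{N_t}$. Let $y_t\in\R^{Kp}$ be the decoded vector, with $y_t=0$ if $x_t=0$.
\item All nodes compute $x_{t+1}=x_t+\kappa^{-1}P(r-y_t)$.
\end{enumerate}
The output is $D^\top(r-y_T)$. If step 2 is about to use more than $Kp/\epsilon$ bits in total, the protocol stops and returns $D^\top r$.

In the two-round version, each node sends all its probe coordinates at once with step $1$. The main node runs step 3 with $y_t$ equal to the average of $\tilde g\tilde g^\top x_t-x_t/12$ over the $t$th batch of decoded probes $\tilde g$. A node whose message would exceed $cp\sum_tN_t$ bits reports failure, and the output is then $D^\top r$.

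\section{Extension to Max-Stable Data}\label{s:msp}

\subsection{A Brown--Resnick Lower Bound}

A protocol might hope to exploit max-stability, for instance by reporting only the largest events. The following family shows that this cannot remove the lower bound.

Fix distinct sites $s_0,\dots,s_p\in\R^2$, a smoothness $\alpha\in(0,2)$ and a range $\phi>0$, and put $a=(2/\phi^\alpha)^{1/2}$. Since $|s-s'|^\alpha$ is strictly conditionally negative definite, there are affinely independent $z_0,\dots,z_p\in\R^p$ with $|z_l-z_{l'}|^2=|s_l-s_{l'}|^\alpha$. In replicate $i$, the observation at site $l$ of block $k$ is
\begin{equation}\label{e:BR}
Y_i(k,l)=\max_{j\ge1}\big\{U_{ij}+aZ_{ijk}+az_l^\top X_{ijk}\big\}-\tfrac12a^2(1+|z_l|^2).
\end{equation}
Here $U_{i1}>U_{i2}>\cdots$ is a Poisson process with intensity $e^{-u}du$, the $Z_{ijk}$ are standard normal, and $X_{ij}\sim N(1_K\otimes\theta,C)$, all independently.

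The vector $Y_i$ has a Brown--Resnick law (Kabluchko et al., 2009). Each block follows the model of Hector and Reich exactly, with semivariogram $(|s-s'|/\phi)^\alpha$ and unit-scale Gumbel margins with location $az_l^\top\theta$. We take $\alpha$ and $\phi$ as known and use no censoring. The unknown $C\in\mC_\kappa$ affects only the variogram between blocks. Let $H_\phi$ be the inverse asymptotic covariance of optimally weighted GMM based on the block pairwise scores.

\begin{theorem}\label{t:BR}
Fix an even $K\ge6$, and fix $p$, $\kappa$, $\alpha$, the sites, $L\ge1$ and $\delta>0$. There are $\tau,\phi_0<\infty$ such that, for all $\phi\ge\phi_0$, all $n$ and all $B$, every protocol for model \eqref{e:BR} that uses at most $B$ bits in total, with no free round, satisfies
\[
\sup_{C\in\mC_\kappa}\ \sup_{\max_l|\theta_l|\le\tau/\sqrt{nK}}\ \frac np\,\E\|\widehat\theta-\theta\|_{H_\phi}^2\ \ge\ \ell_L(34\kappa L^2pB)-\delta .
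\]
Moreover, as $\phi\to\infty$, the standardized covariance of the block scores tends to $C$ and the standardized sensitivities tend to $I_p$. Hence the second constant in Theorem \ref{t:weights} is also approached by models of the form \eqref{e:BR}.
\end{theorem}

The range does not depend on $n$. The parameter is already known to within order $n^{-1/2}$, so the bound does not come from the cost of writing down an estimate.

\subsection{Censored Composite Likelihood Integration}

The protocols of Section \ref{ss:alg} apply to general block scores. In the first round, node $k$ announces $\widehat\theta_k$ and $\widehat D_k=\widehat\Omega_{kk}^{-1/2}\widehat G_k$, and we set $r=\sqrt n(\widehat D_k\widehat\theta_k)_{k=1}^K$. Each probe is generated from fresh shared standard normal multipliers $\omega_1,\dots,\omega_n$ by
\[
g_k=n^{-1/2}\sum_{i=1}^n\omega_i\,\widehat\Omega_{kk}^{-1/2}\psi_{ik}(\widehat\theta_k).
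\]

\begin{theorem}\label{t:ccl}
Fix $K$, $p$ and $\epsilon\in(0,1]$, and assume (C1) and (C2) in Appendix \ref{a:cond}. After the first round, the interactive protocol uses at most $cK^2p/\epsilon$ bits and the two-round protocol at most $cK^2p^2/\epsilon$ bits. For both, and for every $b<\infty$,
\[
\limsup_{n\to\infty}\ \E\min\Big\{b,\ \frac np\|\widehat\theta-\theta\|_H^2\Big\}\le1+c\epsilon .
\]
\end{theorem}

\section{Discussion}\label{s:disc}

In the Gaussian integration model there are three levels of worst-case performance. The block-diagonal weights can lose a factor of order $\kappa^2$. One round of inverse-variance weighting loses a factor of order $\kappa$, and this is asymptotically optimal below $K^2p$ bits. Beyond that budget, and given enough replicates, the excess risk falls in inverse proportion to the number of bits. Insisting on two rounds multiplies the budget by $p$.

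The lower bounds concern unknown dependence between blocks. If one isotropic variogram is trusted over the whole domain, then $C$ is a known function of $\theta$ and they do not apply. The hard variograms in \eqref{e:BR} are not of that form. The two-round lower bound is proved only in the Gaussian model. Theorem \ref{t:weights} concerns asymptotic variance and says nothing about the finite-sample bias that motivated the block-diagonal weights.

We have not optimized the dependence of the constants in Theorem \ref{t:rate} on $\kappa$. Our interactive protocol uses $O\{1+\log(1/\epsilon)\}$ rounds for fixed $\kappa$, and we do not know whether a number independent of $\epsilon$ can achieve the same cost.

\appendix
\section{Appendices}

\subsection{Conditions for asymptotic results}\label{a:cond}

\begin{enumerate}
\item[(C1)] The replicates are independent and identically distributed. The stacked score at $\theta$ has mean zero and a finite positive definite covariance $\Omega$. Each $G_k$ is nonsingular, and $\sqrt n(\widehat\theta_k-\theta)=G_k^{-1}n^{-1/2}\sum_i\psi_{ik}(\theta)+o_p(1)$.
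\item[(C2)] The local estimators $\widehat G_k$ and the matrices $\widehat\Omega_{jk}=n^{-1}\sum_i\psi_{ij}(\widehat\theta_j)\psi_{ik}(\widehat\theta_k)^\top$ are consistent, and $C$ has condition number less than $\kappa$.
\end{enumerate}
In the proofs, $\rho=(\kappa-1)/(\kappa+1)$. Then $(1+\rho)/(1-\rho)=\kappa$ and $1/(1-\rho^2)=\kan(\kappa)$.

\subsection{Proof of Theorem \ref{t:weights}}

If a symmetric matrix $A$ has spectrum in $[\lambda,\Lambda]\subset(0,\infty)$, then
\begin{equation}\label{e:secant}
A+\lambda\Lambda A^{-1}\preceq(\lambda+\Lambda)I .
\end{equation}
Take $A=W^{1/2}CW^{1/2}$, and reparametrize so that $\tilde D=W^{1/2}D$ has orthonormal columns. Then $H=\tilde D^\top A^{-1}\tilde D$, and \eqref{e:secant} gives
\[
R(\widehat\theta_W)=p^{-1}\tr(H\tilde D^\top A\tilde D)\le p^{-1}\tr\{(\lambda+\Lambda)H-\lambda\Lambda H^2\}\le\kan(\Lambda/\lambda).
\]
With $W=I$ this is the first bound.

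Next let $\lambda,\Lambda$ be the extreme eigenvalues of $C$. The Schur complement formula, and the $k$th diagonal block of \eqref{e:secant} with $A=C$, give
\[
I_p\preceq(C^{-1})_{kk}\preceq\frac{\lambda+\Lambda-1}{\lambda\Lambda}I_p\preceq\frac{(\lambda+\Lambda)^2}{4\lambda\Lambda}I_p\preceq\kan(\kappa)I_p .
\]
So $W_{HR}^{1/2}CW_{HR}^{1/2}$ has condition number at most $\kappa\kan(\kappa)=(\kappa+1)^2/4$, which proves the second bound.

For sharpness take $p=1$; the general case follows by tensoring with $I_p$. Use two independent groups of blocks. The first consists of $K_1/2$ independent pairs with correlation $\rho$. The second consists of $K_2$ blocks with common correlation $-\rho/(K_2-1)$. The spectrum of $C$ lies in $[1-\rho,1+\rho]$. The weights equal $1/(1-\rho^2)$ in the first group. In the second group they are equal and tend to $1$ as $K_2\to\infty$.

The indicators of the two groups are therefore eigenvectors of $A$, with eigenvalues $1/(1-\rho)$ and $1-\rho+o(1)$. Let $K_1/K_2\to1-\rho^2$, so that $\tilde D$ has asymptotically equal mass on the two. Then
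\[
R=(\tilde D^\top A\tilde D)(\tilde D^\top A^{-1}\tilde D)\to\kan\{(1-\rho)^{-2}\}=\kan\{(\kappa+1)^2/4\}.\qquad\qed
\]

\subsection{Information carried by a transcript}

For $K=2$ and $p=1$, part (a) below is the Gaussian Fisher information bound of Hadar et al.\ (2019), and we borrow their use of shared randomness to shift the correlation. The idea that an inner product remains variable on a large product set appears in Vidick (2012).

\begin{lemma}\label{l:info}
Let $g_1,\dots,g_N$ be independent $N(0,C+tA)$, where $C\succeq\lambda I$ with $\lambda>0$, and $A$ is symmetric with zero diagonal blocks. Run a $B$-bit protocol, with no free round, in which node $k$ sees the $k$th blocks. Let $\mI(A)$ be the Fisher information about $t$ in $(\Pi,\omega)$ at $t=0$.

(a) For every protocol,
\[
\mI(A)\le2\log2\;\lambda^{-2}B\max_j\sum_k\|A_{jk}\|^2 .
\]

(b) Suppose each node sends one message that depends only on its data and $\omega$. If $A^{(l)}=F^{(l)}+F^{(l)\top}$ with $F^{(l)}_{kk}=0$, then
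\[
\sum_l\mI(A^{(l)})\le4\log2\;\lambda^{-2}B\max_j\Big\|\sum_{l,k}F^{(l)}_{jk}F^{(l)\top}_{jk}\Big\| .
\]
\end{lemma}

\begin{proof}
Write $g_i=\sqrt\lambda g_i'+g_i''$ with independent $g_i'\sim N(0,I+tA/\lambda)$ and $g_i''\sim N(0,C-\lambda I)$. Revealing the $g_i''$ cannot reduce the information. Conditioning on them and on $\omega$, we may assume that $C=I$, $\lambda=1$ and the protocol is deterministic.

Let $Z_k\in\R^d$ collect the data of node $k$. At $t=0$ these are independent standard normal vectors. Each event $\{\Pi=\pi\}$ is a product set $\prod_k\mathcal A_k(\pi)$. Hence the $Z_k$ remain independent given $\Pi$, with means $\mu_k$ and covariances $\Sigma_k$, say. Let $b_k$ be the mean of $-\log\mathbb P\{Z_k\in\mathcal A_k(\pi)\}$ over the law of the transcript. Then $\sum_kb_k$ is the entropy of $\Pi$, so $\sum_kb_k\le B\log2$.

The quantity $-\log\mathbb P\{Z_k\in\mathcal A_k(\pi)\}$ is the relative entropy of the conditional law of $Z_k$ with respect to $N(0,I)$. Since the normal law maximizes entropy for a given covariance, it is at least $(|\mu_k|^2+\tr\Sigma_k-d-\log\det\Sigma_k)/2$. Also $\E(|\mu_k|^2+\tr\Sigma_k)=d$. Using $1-x\le-\log x$, we obtain
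\begin{equation}\label{e:entropy}
\E|\mu_k|^2=\E\tr(I-\Sigma_k)\le-\E\log\det\Sigma_k\le2b_k .
\end{equation}

(a) Put $\alpha_{jk}=\|A_{jk}\|$. Every $p\times p$ contraction is the upper left corner of a $2p\times2p$ orthogonal matrix. Give each node $p$ extra coordinates per replicate, which the protocol ignores, and extend each $A_{jk}$, $j<k$, to $\alpha_{jk}$ times an orthogonal matrix. This does not change the law of $\Pi$ for small $t$. The score of the full data is now $\Psi=\sum_{j<k}\alpha_{jk}Z_j^\top O_{jk}Z_k$ with orthogonal $O_{jk}$, and $\Var\Psi=d\sum_{j<k}\alpha_{jk}^2$.

Given $\Pi$, expand $\Psi$ around the $\mu_k$. The centred bilinear terms are uncorrelated with each other and with the linear terms. Therefore
\[
\Var(\Psi\mid\Pi)\ge\sum_{j<k}\alpha_{jk}^2\tr(O_{jk}^\top\Sigma_jO_{jk}\Sigma_k)\ge\sum_{j<k}\alpha_{jk}^2\,(d+\log\det\Sigma_j+\log\det\Sigma_k).
\]
The second step applies $x\ge1+\log x$ to the eigenvalues of a product of two positive definite matrices, which are positive. By \eqref{e:entropy},
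\[
\mI(A)=\Var\E(\Psi\mid\Pi)=\Var\Psi-\E\Var(\Psi\mid\Pi)\le2\sum_{j<k}\alpha_{jk}^2(b_j+b_k),
\]
and (a) follows.

(b) Now the $\mu_k$ are independent and centred, and $\E\mu_k\mu_k^\top\preceq I$. With $\mathcal F_{jk}=I_N\otimes F^{(l)}_{jk}$, the score of $\Pi$ is $\sum_{j\ne k}\mu_j^\top\mathcal F_{jk}\mu_k$. Terms from different unordered pairs are uncorrelated, so
\[
\mI(A^{(l)})\le2\sum_{j\ne k}\E(\mu_j^\top\mathcal F_{jk}\mu_k)^2\le2\sum_{j\ne k}\E\,\mu_j^\top\mathcal F_{jk}\mathcal F_{jk}^\top\mu_j .
\]
Sum over $l$ and apply \eqref{e:entropy}.
\end{proof}

\subsection{Lower bounds in Theorems \ref{t:rate} and \ref{t:barrier}}\label{a:lower}

We use the van Trees method (Gill and Levit, 1995), along a direction that depends on the residuals revealed in the first round.

\paragraph{The hard family.} Put $K=2m$, $s^2=1-\rho^2$ and $E=m^{-1/2}(1_m\otimes I_p)$. For $V\in\R^{mp\times p}$ with $E^\top V=0$ and $V^\top V=\rho^2I_p$, let
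\[
M=EV^\top+VE^\top,\qquad C_V=\begin{pmatrix}I&M\\M&I\end{pmatrix}.
\]
The eigenvalues of $M$ are $\pm\rho$ and $0$, so $C_V\in\mC_\kappa$. Direct computation gives $H=(K/s^2)I_p$. With $\vartheta=\sqrt{nK}\theta$, the inefficiency is $\E|\widehat\vartheta-\vartheta|^2/(ps^2)$.

Split $\sqrt n\bar X$ into its two halves, and let $X^+$ and $X^-$ be their sum and difference divided by $\sqrt2$. These are independent, with laws $N(E\vartheta,I+M)$ and $N(0,I-M)$. Put
\[
S=E^\top X^+,\qquad \zeta=(I-EE^\top)X^++E\zeta_0,
\]
where $\zeta_0\sim N(0,I_p)$ is independent of everything else. Then $(\zeta,S,X^-)$ determines $\bar X$, and
\begin{equation}\label{e:regress}
\zeta\sim N(0,I_{mp}),\qquad S\mid\zeta\sim N(\vartheta+V^\top\zeta,\ s^2I_p).
\end{equation}

Give $V$ the uniform distribution. Independently, give the $\vartheta_l$ independent priors with density $\nu(x)=\tau^{-1}\cos^2\{\pi x/(2\tau)\}$ on $[-\tau,\tau]$, whose Fisher information is $\pi^2/\tau^2$. We may assume that $\widehat\vartheta\in[-\tau,\tau]^p$.

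\paragraph{The direction.} Let $\zeta^L$ be $\zeta$ with each coordinate clipped to $[-L,L]$. Its coordinates are independent and centred, with variance at most $1$, and $\E\zeta_1^L\zeta_1=\beta_L$. The projection $Q=I-EE^\top-VV^\top/\rho^2$ has rank $q$. Put $\eta=Q\zeta^L$, with blocks $\eta_1,\dots,\eta_m\in\R^p$. Conditionally on $V$,
\begin{equation}\label{e:moments}
\E\,\eta^\top\zeta=\beta_Lq,\qquad \Var(\eta^\top\zeta)\le3q,\qquad \E|\eta|^2\le q,\qquad \E\max_j|\eta_j|^2\le6L^2p .
\end{equation}
For the variance, the diagonal terms and the unordered pairs in $\sum_{i,j}Q_{ij}\zeta_i^L\zeta_j$ are uncorrelated. They contribute at most $3\sum_iQ_{ii}^2+2\sum_{i\ne j}Q_{ij}^2\le3q$. For the last bound, use $|\eta_j|\le L\sqrt p+|(I-Q)\zeta^L|$ and the fact that $I-Q$ has rank $2p$.

Fix $l\le p$. Given the other columns of $V$, the column $v_l$ is uniform on a $q$-dimensional sphere of radius $\rho$. For fixed $\zeta$, the field $\eta$ is the gradient of $v_l\mapsto v_l^\top\zeta^L$ on this sphere. Its divergence is therefore $-q\,v_l^\top\zeta^L/\rho^2$.

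Let $f$ be the joint density of $(\vartheta,V,S,X^-,\Pi)$ given $(\zeta,\omega)$. For a real number $t$, consider the vector field $\mathcal X=\partial_{\vartheta_l}-t\,\eta\cdot\nabla_{v_l}$ and put $\mS_l=\operatorname{div}(f\mathcal X)/f$. The density is continuously differentiable in the parameters and vanishes at $\vartheta_l=\pm\tau$. The divergence theorem gives $\E\{(\widehat\vartheta_l-\vartheta_l)\mS_l\}=1$, whence
\begin{equation}\label{e:vt}
\E(\widehat\vartheta_l-\vartheta_l)^2\ge1/\E\mS_l^2 .
\end{equation}

Given $\bar X$, the data of node $k$ are a function of its blocks of the $n-1$ Helmert contrasts. These contrasts are independent $N(0,C_V)$ vectors, so the conditional law of $\Pi$ does not involve $\vartheta$. By \eqref{e:regress},
\begin{equation}\label{e:score}
\mS_l=\frac{\nu'}{\nu}(\vartheta_l)+\frac{tq\,v_l^\top\zeta^L}{\rho^2}+(1-t\eta^\top\zeta)\frac{(S-\vartheta-V^\top\zeta)_l}{s^2}-t\mS_l^--t\mS_l^\Pi .
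\end{equation}
Here $\mS_l^-$ and $\mS_l^\Pi$ are the conditional scores of $X^-$ and $\Pi$ when $v_l$ moves in direction $\eta$. The five terms are orthogonal: the first is centred and independent of the second, and each later term is centred given all variables entering the earlier ones.

\paragraph{The information terms.} The decomposition \eqref{e:regress}, applied to $X^-$, shows that $X^-$ has information $|\eta|^2/s^2$ in this direction. In the same way each contrast has information $2|\eta|^2/s^2$. Put $\bar\mI=p^{-1}\sum_l\E(\mS_l^\Pi)^2$. It follows that $s^2\bar\mI\le2nq$.

The derivative of $C_V$ is $A^{(l)}=F^{(l)}+F^{(l)\top}$, where $F^{(l)}_{jk}=m^{-1/2}e_l\eta_k^\top$ for nodes $j,k$ in opposite halves and $F^{(l)}_{jk}=0$ otherwise. Here $e_l$ is the $l$th unit vector of $\R^p$, and $\eta_k$ is indexed by position within a half. Hence, for every $j$,
\[
\sum_k\|A^{(l)}_{jk}\|^2\le4\max_k|\eta_k|^2,\qquad \sum_{l,k}F^{(l)}_{jk}F^{(l)\top}_{jk}=\frac{|\eta|^2}{m}I_p .
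\]
Apply Lemma \ref{l:info} conditionally on $(V,\bar X,\zeta_0)$, with $\lambda=1-\rho$, and note that $s^2/\lambda^2=\kappa$. With \eqref{e:moments} this gives
\begin{equation}\label{e:Ibar}
s^2\bar\mI\le48\log2\;\kappa L^2pB\le34\kappa L^2pB
\end{equation}
for all protocols. For two-round protocols it gives $s^2\bar\mI\le4\log2\;\kappa Bq/(mp)\le3\kappa B$.

\paragraph{Conclusion.} Let $x$ be any of these upper bounds for $s^2\bar\mI$, and put $J=4q+s^2q^2/\rho^2+x$. By \eqref{e:moments} and \eqref{e:score},
\[
\frac{s^2}{p}\sum_l\E\mS_l^2\le\frac{\pi^2}{\tau^2}+1-2t\beta_Lq+t^2(\beta_L^2q^2+J).
\]
Take $t=\beta_Lq/(\beta_L^2q^2+J)$. Since $s^2/\rho^2=1/\{\kan(\kappa)-1\}$, the right side equals $\pi^2/\tau^2+1/\ell_L(x)$. By \eqref{e:vt} and Jensen's inequality, the Bayes inefficiency is at least
\begin{equation}\label{e:bayes}
\{\pi^2/\tau^2+1/\ell_L(x)\}^{-1}.
\end{equation}
Letting $\tau\to\infty$ proves \eqref{e:explicit}.

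For $K\ge6$ we have $q\ge Kp/6$. Taking $L=1$ gives the lower bounds of Theorem \ref{t:rate}. Under the hypotheses of Theorem \ref{t:barrier}, $q\to\infty$ and $x/q^2\to0$ for each fixed $L$. The limit inferior of the minimax inefficiency is thus at least $1+\beta_L^2\{\kan(\kappa)-1\}$. Let $L\to\infty$. The matching upper bound is the first bound of Theorem \ref{t:weights}. \qed

\subsection{Upper bounds in Theorem \ref{t:rate}, and proof of Theorem \ref{t:ccl}}

We use the notation of Section \ref{ss:alg} and condition on $r$. We first analyse the protocols without their stopping rules.

\paragraph{One product.} We claim that in both versions, conditionally on the past,
\begin{equation}\label{e:oracle}
\E y_t=Cx_t,\qquad \Cov(y_t)\preceq c|x_t|^2N_t^{-1}I .
\end{equation}
Write $x=x_t$. For $x_k\ne0$, the variable $g_k^\top x_k/|x_k|$ is standard normal because $C_{kk}=I_p$. Regressing $g$ on it gives $\E\{g\sign(g_k^\top x_k)\}=\sqrt{2/\pi}\,C_{\cdot k}x_k/|x_k|$, which is the identity of Bussgang (1952). Hence $\E(gh)=Cx$.

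Next, $\E h^4\le c|x|^4$; compare Barber and Kolar (2018). To see this, write $g=\kappa^{-1/2}g'+g''$ with independent $g'\sim N(0,I)$ and $g''\sim N(0,C-I/\kappa)$. Given $g''$ the signs are independent, so Hoeffding's inequality controls $h-\E(h\mid g'')$. The remainder
\[
\E(h\mid g'')=\sqrt{\pi/2}\sum_{k:\,x_k\neq0}|x_k|\big\{2\Phi(\sqrt\kappa\,x_k^\top g''_k/|x_k|)-1\big\}
\]
is centred and $\sqrt\kappa|x|$-Lipschitz in $g''$, so Gaussian concentration controls it. By the Cauchy--Schwarz inequality, $\E(u^\top g)^2h^2\le c|u|^2|x|^2$ for all $u$. Rounding adds covariance $|x|^2I/(12N_t)$. This proves \eqref{e:oracle} for the interactive version. In the two-round version it follows from $\E\tilde g\tilde g^\top=C+I/12$ and $\E(u^\top\tilde g)^4\le c|u|^4$.

\paragraph{The iteration.} Put $\Gamma=P-\kappa^{-1}PCP$, so that $0\preceq\Gamma\preceq\gamma I$. Then
\[
x_{t+1}-x^*=\Gamma(x_t-x^*)-\kappa^{-1}P(y_t-Cx_t),
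\]
and $\E x_t=(I-\Gamma^t)x^*$. We show by induction that $\Cov(x_t)\preceq\gamma^t|x^*|^2(Kp)^{-1}I$. This bound implies $\E|x_t|^2\le2|x^*|^2$. By \eqref{e:oracle},
\[
\Cov(x_{t+1})\preceq(\gamma^{t+2}+2c\gamma^t/c_0)\,|x^*|^2(Kp)^{-1}I ,
\]
which completes the induction if $c_0\ge\max[1,2c/\{\gamma(1-\gamma)\}]$. It follows that $\Cov(y_T)\preceq c\epsilon|x^*|^2(Kp)^{-1}I$. The output $D^\top(r-y_T)$ therefore has mean $\vartheta^*+D^\top C\Gamma^Tx^*$ and total variance at most $c\epsilon|x^*|^2/K$. Here $\Gamma^T$ denotes the $T$th power.

\paragraph{The cost.} The number $N=\sum_tN_t$ of probes satisfies $Kp/\epsilon\le N\le cKp/\epsilon$. Step 1 uses $KN\le cK^2p/\epsilon$ bits. In iteration $t$, step 2 uses at most $3Kp+\sqrt{KpN_t}\,|\tilde y_t|/|x_t|$ bits, where $\tilde y_t$ is the average before rounding. Since $N_t\ge Kp$, the conditional second moment of $|\tilde y_t|/|x_t|$ is at most $c$. The total cost of step 2 thus has $L^2$ norm at most $c\sum_t\sqrt{KpN_t}\le cKp/\sqrt\epsilon$. It exceeds $Kp/\epsilon$ with probability at most $c\epsilon$.

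In the two-round version, the length of a node's message is a sum of $N$ independent terms, each with $L^2$ norm at most $4p$. By Chebyshev's inequality it exceeds $8pN$ with probability at most $1/N$. With this limit, some node fails with probability at most $K/N\le\epsilon$, and at most $cK^2p^2/\epsilon$ bits are written.

\paragraph{The risk.} We now restore the stopping rules. Since $H\preceq\kappa I$, both protocols satisfy
\begin{equation}\label{e:cond}
\E\big(\|\widehat\vartheta-\vartheta\|_H^2\mid r\big)\le\big\|\vartheta^*-\vartheta+D^\top C\Gamma^Tx^*\big\|_H^2+c\epsilon\Big(\frac{|x^*|^2}{K}+|D^\top r-\vartheta|^2\Big).
\end{equation}
Suppose $r\sim N(D\vartheta,C)$. Then $\vartheta^*-\vartheta\sim N(0,H^{-1})$ is independent of $Pr$, and hence of $x^*$. Also $x^*$ is centred, with $\Cov(x^*)\preceq\kappa^3I$. Since $D^\top C\Gamma^T$ has $p$ rows and norm at most $\kappa\epsilon$, the right side of \eqref{e:cond} has mean at most $p(1+c\epsilon)$.

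For Theorem \ref{t:rate}, take $\epsilon$ to be a large constant times $Kp/n+K^2p/B$, or times $Kp/n+K^2p^2/B$ for two rounds. If $\epsilon\le1$, the $n-1$ contrasts and the $B$ bits suffice. Otherwise use $\widehat\theta_I$ and Theorem \ref{t:weights}.

For Theorem \ref{t:ccl}, condition on the data. The probes are then exactly independent $N(0,\widehat C)$, where $\widehat C$ is the standardized version of $\widehat\Omega$ and has identity diagonal blocks. By (C2), $\widehat C\in\mC_\kappa$ with probability tending to one. On that event \eqref{e:cond} holds with $(\widehat C,\widehat D)$ in place of $(C,D)$. Its right side is a continuous function of $(r-\widehat D\vartheta,\widehat C,\widehat D)$, which converges in law to $(N(0,C),C,D)$. Apply conditional Jensen's inequality to $\min(b,\cdot)$, pass to the limit, and use $\widehat D^\top\widehat C^{-1}\widehat D\to H$ in probability. \qed

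\subsection{Proof of Theorem \ref{t:BR}}

In this proof constants may also depend on $K$, $p$ and the $z_l$, but not on $n$, $B$ or $a$. We take $a$ small.

\paragraph{The block scores.} Consider sites $l\ne l'$ in block $k$. Put $\tilde a=a|z_{l'}-z_l|$ and $u=(z_{l'}-z_l)/|z_{l'}-z_l|$. After subtracting the locations, let $\bar y$ be the average of the two observations and $w$ their difference divided by $\tilde a$. Differentiating the bivariate Brown--Resnick distribution function shows that $(\bar y,w)$ has density
\[
f=xe^{-x\Theta(w)}\big\{e^{-\tilde a^2/8}\varphi(w)+\tilde ax\,\Phi(\tilde a/2+w)\Phi(\tilde a/2-w)\big\},
\]
where $x=e^{-\bar y}$ and
\[
\Theta(w)=e^{\tilde aw/2}\Phi(\tilde a/2+w)+e^{-\tilde aw/2}\Phi(\tilde a/2-w)\ge1 .
\]
The pair's score for $\theta$ is $-u\,\partial_w\log f-\tfrac a2(z_l+z_{l'})\,\partial_{\bar y}\log f$. Since $|\Theta'|\le\tilde a\Theta/2$, it is bounded by $c\{1+|w|+x\Theta(w)\}$. The variable $x\Theta(w)$ is at most a sum of two standard exponential variables. For $\tilde a\le1$, the density of $w$ is at most $\varphi(w)+\Phi(1/2-|w|)$. The score therefore has bounded fourth moments.

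As $a\to0$, the first term in \eqref{e:BR} almost surely attains the maximum at all sites. The pair's score thus converges in $L^2$ to $uu^\top(X_{i1k}-\theta)$. This statement concerns one block, so it is uniform in $C$ and $\theta$. Summing over pairs gives $\psi_{ik}\to G_0(X_{i1k}-\theta)$, where $G_0=\sum_{l<l'}uu^\top$ is positive definite by affine independence. The sensitivity is the sum of the Fisher informations of the pairs, so it tends to $G_0$. Hence the standardized covariance tends to $C$ and $D_k\to I_p$. Consequently $H_\phi\to(1_K\otimes I_p)^\top C^{-1}(1_K\otimes I_p)$, uniformly on $\mC_\kappa$.

\paragraph{The lower bound.} Use the prior of Appendix \ref{a:lower}, and reveal for free the mean $\bar X=n^{-1}\sum_iX_{i1}$ of the leading terms. For the moment, retain in \eqref{e:BR} only the terms with $U_{ij}>U_{i1}-T$. Their number has finite mean, so the conditional probabilities of the transcripts are continuously differentiable in $(\vartheta,V)$. The argument of Appendix \ref{a:lower} then needs two changes.

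First, we check \eqref{e:Ibar}. Fix $\theta$ and condition also on all the $U_{ij}$ and $Z_{ijk}$, which can only increase the information about $V$. The data of node $k$ are then a function of the $k$th blocks of finitely many independent $N(0,C_V)$ vectors. These are the contrasts of the $X_{i1}$ and the centred $X_{ij}$ with $j\ge2$. Lemma \ref{l:info}(a) does not depend on their number, so \eqref{e:Ibar} still holds.

Second, the law of $\Pi$ given $\bar X$ now involves $\vartheta$. This adds a score $\mathcal U_l$ to \eqref{e:score}, and we claim that $\E\mathcal U_l^2\le ca$. Given $\bar X$, the leading terms $(U_{i1},Z_{i1},X_{i1})$ have a law free of $\theta$. Given these, the other terms of replicate $i$ form a Poisson process of points $(u,Z,X)$. A point can affect $Y_i$ only if
\[
U_{i1}-a\Delta<u<U_{i1},\qquad \Delta=\max_{k,l'}\big|Z_k-Z_{i1k}+z_{l'}^\top(X_k-X_{i1k})\big| .
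\]
This region does not depend on $\theta$. The Fisher information of a Poisson process on a fixed region is the integral of the squared score of its intensity against that intensity. Let $\sigma_l(X)$ be the score for $\theta_l$ in $N(1_K\otimes\theta,C_V)$. Averaged over the leading term, the information about $\theta_l$ in one replicate is at most
\[
\E\big(e^{-U_{i1}}\big)\,\E\big\{\sigma_l(X)^2(e^{a\Delta}-1)\big\}\le ca ,
\]
because $\E e^{-U_{i1}}=1$ and $\Delta$ has Gaussian tails. The data are a function of the leading terms and these restricted processes, and $\vartheta=\sqrt{nK}\theta$. So $\E\mathcal U_l^2\le n\cdot ca/(nK)\le ca$, as claimed.

By Minkowski's inequality, for $\tau\ge1$ the bound \eqref{e:bayes} becomes
\[
\big\{\pi^2/\tau^2+c\sqrt a+1/\ell_L(34\kappa L^2pB)\big\}^{-1},
\]
uniformly in $T$, $n$ and $B$. As $T\to\infty$, the truncated data equal the true data with probability tending to one. The loss is bounded, so the bound holds for \eqref{e:BR} itself. Finally, $\ell_L\le\kan(\kappa)$ and $H_\phi\to(K/s^2)I_p$ uniformly on the hard family. Choosing $\tau$ and then $\phi_0$ large completes the proof. \qed

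\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Auddy, A., Cai, T. T. and Chakraborty, A. (2026). Interaction and minimax rates in differentially private vertical federated linear regression. arXiv:2612.06230.

Barber, R. F. and Kolar, M. (2018). ROCKET: robust confidence intervals via Kendall's tau for transelliptical graphical models. \emph{Annals of Statistics}, 46.

Bloomfield, P. and Watson, G. S. (1975). The inefficiency of least squares. \emph{Biometrika}, 62.

Bussgang, J. J. (1952). Crosscorrelation functions of amplitude-distorted Gaussian signals. MIT Research Laboratory of Electronics, Technical Report 216.

Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. \emph{Bernoulli}, 1.

Girish, U., Sinha, M., Tal, A. and Wu, K. (2023). Fourier growth of communication protocols for XOR functions. arXiv:2307.13926.

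Guerre, E. and Wang, Y. (2026). Aggregating many estimators using estimated weights. arXiv:2609.19415.

Hadar, U., Liu, J., Polyanskiy, Y. and Shayevitz, O. (2019). Communication complexity of estimating correlations. arXiv:1901.09100.

Hansen, L. P. (1982). Large sample properties of generalized method of moments estimators. \emph{Econometrica}, 50.

Hector, E. C. and Reich, B. J. (2022). Distributed inference for spatial extremes modeling in high dimensions. arXiv:2204.14165.

Hector, E. C. and Song, P. X.-K. (2020). Doubly distributed supervised learning and inference with high-dimensional correlated outcomes. \emph{Journal of Machine Learning Research}, 21.

Hector, E. C. and Song, P. X.-K. (2021). A distributed and integrated method of moments for high-dimensional correlated data analysis. \emph{Journal of the American Statistical Association}, 116.

Huser, R. and Davison, A. C. (2014). Space--time modelling of extreme events. \emph{Journal of the Royal Statistical Society B}, 76.

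Kabluchko, Z., Schlather, M. and de Haan, L. (2009). Stationary max-stable fields associated to negative definite functions. \emph{Annals of Probability}, 37.

Marshall, A. W. and Olkin, I. (1990). Matrix versions of the Cauchy and Kantorovich inequalities. \emph{Aequationes Mathematicae}, 40.

Padoan, S. A., Ribatet, M. and Sisson, S. A. (2010). Likelihood-based inference for max-stable processes. \emph{Journal of the American Statistical Association}, 105.

Rahmani, M. R., Yassaee, M. H. and Aref, M. R. (2025). Fundamental limits of distributed covariance matrix estimation via a conditional strong data processing inequality. arXiv:2507.16953.

Rao, C. R. (1967). Least squares theory using an estimated dispersion matrix and its application to measurement of signals. \emph{Proceedings of the Fifth Berkeley Symposium}, 1.

\emph{Scalable estimation and inference for feature-distributed high-dimensional data} (2026). arXiv:2612.12417.

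Schuchman, L. (1964). Dither signals and their effect on quantization noise. \emph{IEEE Transactions on Communication Technology}, 12.

Tan, J. Y. and Han, G. (2026). Information-theoretic bounds for sparse covariance estimation in the vertical-split distributed model. arXiv:2606.07124.

Vidick, T. (2012). A concentration inequality for the overlap of a vector on a large set, with application to the communication complexity of the Gap-Hamming-Distance problem. \emph{Chicago Journal of Theoretical Computer Science}.

Woodruff, D. P. and Zhang, Q. (2012). Tight bounds for distributed functional monitoring. \emph{Proceedings of the 44th ACM Symposium on Theory of Computing}.

\endgroup
\end{document}
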